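\documentclass{amsart}
\usepackage{amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\m}{\mathbf{m}}
\title[The Exact Rate of Divergence of Expected Utilities]{The Exact Rate of Divergence of Expected Utilities under Algorithmic Probability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\begin{titlepage}
\maketitle
\end{titlepage}

\section{Abstract}

An agent whose prior gives computably positive weight to every computable environment has no finite expected utility if its utility function is computable and unbounded (de Blanc, 2007; extended to repeated interaction in de Blanc, 2009). We find the exact asymptotics of this divergence for algorithmic probability. If utilities are clipped to $[-j,j]$, their expectation is
\[
(c_+-c_-+o(1))\,j\,(\Omega-\Omega_j),
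\]
where $\Omega_j$ is a computable increasing approximation to Chaitin's $\Omega$. The constant $c_+$ is positive iff the utility is unbounded above, and $c_-$ is positive iff it is unbounded below. The same constants govern every symmetric monotone way of cutting off the utility.

The proof rests on a limit theorem for the tails of lower semicomputable series. It shows that the tails of any two universal semimeasures on $\N$ are asymptotically proportional. Earlier estimates determine these tails only up to bounded factors (Andreev, 2016; Vovk, 2026).

We also determine how far the computability assumptions in de Blanc's theorem can be relaxed. The lower bounds on probability and utility may be computed from an oracle iff that oracle computes no diagonally noncomputable function.

\section{Notation}

The setting is that of de Blanc (2007). Let $\{\phi_n\}$ be a G\"odel numbering of the partial computable functions. The environment is a function $h\in\N^\N$, known to the agent on a finite set $I$. Let $S_I$ be the set of total computable functions that agree with $h$ on $I$. The prior $p$ is a discrete probability distribution on a set $H$ with $S_I\subseteq H\subseteq\N^\N$, and the utility function is $U:\N\to\R$. An input $k\notin I$, fixed from now on, has expected utility
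\begin{equation}\label{series}
\sum_{f\in H}p(f)\,U(f(k)).
\end{equation}
De Blanc's theorem says that this series diverges if there are computable functions $\bar p,\bar U:\N\to\mathbb{Q}$ with
\begin{equation}\label{bounds}
0<\bar p(n)\le p(\phi_n)\ \text{ whenever }\phi_n\in S_I,\qquad |\bar U|\le|U|,\qquad \bar U\text{ unbounded}.
\end{equation}

A function $\nu:\N\to[0,\infty)$ is \emph{lower semicomputable} if it is the pointwise limit of a nondecreasing computable sequence of rational-valued functions. We treat such functions as measures, writing for instance $\nu[t,\infty)=\sum_{y\ge t}\nu(y)$. Let $\m$ be a summable lower semicomputable function that bounds every other one up to a constant factor. It agrees up to constant factors with $2^{-K}$, where $K$ is prefix complexity (see Downey and Hirschfeldt, 2010, for this and other standard facts).

Let $P(y)=\sum\{p(f):f(k)=y\}$ be the distribution of the output. We call $P$, and also $p$,
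\begin{itemize}
\item \emph{universal} if $P\ge c\,\m$ for some $c>0$;
\item \emph{dominated} if $P\le C\,\m$ for some $C$;
\item \emph{effective} if there are a real $z>0$ and a lower semicomputable $\nu$ with $P(y)=\nu(y)/z$ for all $y\ge1$.
\end{itemize}
Effective distributions are dominated.

Algorithmic probability has all three properties. Let $\Gamma$ be the computably enumerable (c.e.) set of those $n$ for which $\phi_n$ is defined and agrees with $h$ on $I$. Draw $n\in\Gamma$ with probability $\m(n)/z$, where $z=\m(\Gamma)$, and take as hypothesis $\phi_n$ with its undefined values replaced by $0$. We call the result the \emph{algorithmic prior}. It is effective, with $\nu(y)=\m\{n\in\Gamma:\phi_n(k)=y\}$. It is universal, because from $y$ we can compute an index $e(y)\in\Gamma$ with $\phi_{e(y)}(k)=y$, and $\m(e(y))\ge c\,\m(y)$. It satisfies the first condition in \eqref{bounds} with $\bar p(n)$ a small rational multiple of $2^{-n}$.

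Let $\lambda$ be Lebesgue measure. Fix a computable sequence of rationals $0=\Omega_0<\Omega_1<\cdots$ whose limit $\Omega<1$ is Martin-L\"of random, as Chaitin's halting probability is. Thus $\Omega\notin\bigcap_iO_i$ whenever the sets $O_i$ are uniformly effectively open and $\lambda(O_i)$ tends to $0$ geometrically. Put
\[
\delta_s=\Omega_{s+1}-\Omega_s,\qquad \tau(t)=\Omega-\Omega_t=\sum_{s\ge t}\delta_s.
\]

A \emph{cutoff sequence} is a sequence of bounded, odd, nondecreasing functions $g_j:\R\to\R$ with $g_j(x)\to x$ for every $x$. It need not be computable. Examples are $j\tanh(x/j)$ and \emph{clipping}, $g_j(x)=\max(-j,\min(x,j))$. We write
\[
E[g_j(U)]=\sum_{f\in H}p(f)\,g_j(U(f(k))),\qquad Z_j=\sum_{s\in\N}\delta_s\,g_j(s).
\]
The scale $Z_j$ does not depend on $p$, $k$ or $U$.

\section{Proof of the Rate of Divergence}

We will use the following limit theorem (Barmpalias and Lewis-Pye, 2017; in this form, Miller, 2017). If $\alpha=\sum_sa_s$ is a convergent computable series of nonnegative rationals, then
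\begin{equation}\label{blp}
\partial\alpha=\lim_{t\to\infty}\frac1{\tau(t)}\sum_{s\ge t}a_s
\end{equation}
exists, is finite, and depends only on the real number $\alpha$. Consequently $\partial$ is nonnegative and finitely additive on such reals.

This does not give the tail of an effective $P$, whose terms need not be computable: an enumeration of $\nu$ keeps adding mass to small outputs at arbitrarily late stages. The extension of \eqref{blp} by Titov (2024) likewise concerns computable functions. What is known is that $\m[t,\infty)/\tau(t)$ lies between two positive constants (Andreev, 2016, Theorem 3, building on Bienvenu and Shen, 2012), and that a computable increase of $t$ changes $\m[t,\infty)$ by a bounded factor (Vovk, 2026, Lemma 3).

To obtain a limit, we first show that finite sets of stages are negligible even when no computable bound on their elements is available. The proof borrows two devices: stretching intervals to the right in order to capture $\Omega$ (as in Ku\v{c}era and Slaman, 2001), and shifting the dyadic grid by $1/3$ (due to Morayne and Solecki; see Miyabe, Nies and Zhang, 2016).

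\begin{lemma}\label{finite}
Let $F_0,F_1,\ldots$ be finite subsets of $\N$ such that the relation $s\in F_t$ is decidable. Then
\[
\sum_{s\in F_t,\ s\ge t}\delta_s=o(\tau(t)).
\]
\end{lemma}

\begin{proof}
Otherwise there is a rational $\eta\in(0,1)$ such that the sum exceeds $12\eta\tau(t)$ for infinitely many $t$. Call these $t$ \emph{bad}. We will use them to shrink any effectively open neighborhood of $\Omega$ by a fixed factor in measure.

Let $\ell(s)$ be the least $t\le s$ with $s\in F_t$, or $s$ if there is none. Then $\ell$ is computable, and $\ell(s)\to\infty$ because each $F_t$ is finite. Define $r$ on $[0,\Omega)$ by
\[
r(x)=\Omega_{s+1}-\Omega_{\ell(s)}\qquad\text{for }x\in L_s=[\Omega_s,\Omega_{s+1}).
\]
Since $r\le\tau(\ell(s))$ on $L_s$, we have $r(x)\to0$ as $x\uparrow\Omega$. Call an open interval $D$ with rational endpoints \emph{heavy} if
\[
\lambda\{x\in D\cap[0,\Omega):r(x)>\eta\lambda(D)\}>\eta\lambda(D).
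\]
The set of heavy intervals is c.e.

Let $t$ be bad. If $s\in F_t$ and $s\ge t$, then $\ell(s)\le t$, so $r(x)>x-\Omega_t$ on $L_s$. Discarding the points within $6\eta\tau(t)$ of $\Omega_t$ gives
\[
\lambda\{x\in[\Omega_t,\Omega):r(x)>6\eta\tau(t)\}>6\eta\tau(t).
\]
Hence every rational open interval of length at most $6\tau(t)$ that contains $[\Omega_t,\Omega]$ is heavy.

For $\theta\in\{0,1/3\}$, consider the grid of intervals $(\theta+i2^{-N},\theta+(i+1)2^{-N})$ with $i\in\mathbb{Z}$ and $N\in\N$. Given a large bad $t$, choose $N$ with $3\tau(t)<2^{-N}\le6\tau(t)$. At level $N$, an endpoint of one grid and an endpoint of the other are at least $2^{-N}/3>\tau(t)$ apart. So $[\Omega_t,\Omega]$ lies inside a level-$N$ interval of one of the grids. We can therefore fix a grid in which $\Omega$ belongs to arbitrarily short heavy intervals. Call the intervals of this grid \emph{cells}. Cells have length at most $1$, and any two are nested or disjoint.

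Now let $O\subseteq\R$ be an effectively open set of finite measure containing $\Omega$. Let $\mathcal D$ be the c.e.\ family of heavy cells whose closures lie in $O$, and put
\[
X=\bigcup_{D\in\mathcal D}\{x\in D\cap[0,\Omega):r(x)\le\eta\lambda(D)\}.
\]
We can enumerate $X$ as a union of intervals of the form $D\cap L_s$. Some $D\in\mathcal D$ contains $\Omega$, and $r(x)\to0$ as $x\uparrow\Omega$, so $X\supseteq(\Omega-\rho,\Omega)$ for some $\rho>0$. For small $\rho$ this single $D$ suffices, so each closed subinterval of $(\Omega-\rho,\Omega)$ is covered by finitely many of the enumerated intervals.

The maximal cells of $\mathcal D$ are disjoint and cover $X$. If $D$ is maximal, each $x\in X\cap D$ entered $X$ through some $D'\subseteq D$, so $r(x)\le\eta\lambda(D')\le\eta\lambda(D)$. As $D$ is heavy, $\lambda(X\cap D)\le(1-\eta)\lambda(D)$. Summing over the maximal cells, we get $\lambda(X)\le(1-\eta)\lambda(O)$.

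Let $O'$ be the union of the intervals $(a,\,b+\eta(b-a))$, over all rationals $a<b$ such that finitely many of the enumerated intervals cover $[a,b]$. This set is effectively open, uniformly in $O$. It contains $\Omega$: fix a rational $a\in(\Omega-\rho,\Omega)$ and take $b$ close enough to $\Omega$. It is contained in the set obtained by extending each component of $X$ to the right by $\eta$ times its length. Therefore
\[
\lambda(O')\le(1+\eta)\lambda(X)\le(1-\eta^2)\lambda(O).
\]
Iterating from $O_0=(0,1)$, we obtain uniformly effectively open sets $O_i\ni\Omega$ with $\lambda(O_i)\le(1-\eta^2)^i$. This contradicts the randomness of $\Omega$.
\end{proof}

The special case $F_t=\{s:s<q(t)\}$ is the known fact that the approximation of $\Omega$ cannot be sped up (Merkle and Titov, 2020):
\begin{equation}\label{slow}
\tau(q(t))\sim\tau(t)\quad\text{for every computable $q$ with }q(t)\ge t.
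\end{equation}
In particular $\tau(2t)\ge2^{-1/8}\tau(t)$ for large $t$. As $\tau$ is decreasing, it follows that
\begin{equation}\label{power}
\tau(t)\ge t^{-1/4}\quad\text{for all large }t.
\end{equation}

The next lemma needs Lemma \ref{finite} in full. It identifies the size of a tail with the amount by which $\partial$ fails to be countably additive.

\begin{lemma}\label{tail}
Let $\nu$ be summable and lower semicomputable. Then
\[
\lim_{t\to\infty}\frac{\nu[t,\infty)}{\tau(t)}
=\lim_{J\to\infty}\partial\big(\nu[J,\infty)\big)
=\partial\Big(\sum_y\nu(y)\Big)-\sum_y\partial\big(\nu(y)\big).
\]
\end{lemma}

\begin{proof}
List the increments in an approximation of $\nu$ from below, inserting zero increments where a delay is needed. This gives computable sequences of rationals $a_s\ge0$ and natural numbers $y_s\le s$ with $\nu(y)=\sum\{a_s:y_s=y\}$. Let $a(J,s)=a_s$ if $y_s\ge J$, and $a(J,s)=0$ otherwise, so that $\nu[J,\infty)=\sum_sa(J,s)$. By finite additivity,
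\[
\partial\big(\nu[J,\infty)\big)=\partial\Big(\sum_y\nu(y)\Big)-\sum_{y<J}\partial\big(\nu(y)\big).
\]
These numbers are nonnegative and nonincreasing in $J$. They have a limit $\Delta$, and the second equality of the lemma follows.

For $t\ge J$, the condition $y_s\le s$ gives $\nu[t,\infty)\le\sum_{s\ge t}a(J,s)$. Applying \eqref{blp} and then letting $J\to\infty$, we find $\limsup_t\nu[t,\infty)/\tau(t)\le\Delta$.

For the lower bound we may assume $\Delta>0$. Fix a rational $b$ with $0<b<\Delta$. Let $F_t$ be the set of those $s$ for which there is \emph{no} $u\le s$ with
\begin{equation}\label{block}
\sum_{i=u}^sa(t,i)>b\sum_{i=u}^s\delta_i.
\end{equation}
The relation $s\in F_t$ is decidable. For each $t$ we have $\partial(\nu[t,\infty))>b$, so by \eqref{blp} some $u$ satisfies $\sum_{i\ge u}a(t,i)>b\tau(u)$. With this $u$, inequality \eqref{block} holds for all large $s$. Thus $F_t$ is finite.

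We now use the covering argument from Riesz's rising sun lemma. Take any finite subset of $\N\setminus F_t$. Cover its greatest element $s$ by a block $[u,s]$ satisfying \eqref{block}, do the same for its greatest element below $u$, and continue until the set is covered. The blocks are disjoint, so adding the inequalities \eqref{block} shows that $b$ times the $\delta$-mass of the set is at most $\sum_ia(t,i)$. Taking the supremum over finite subsets,
\[
\nu[t,\infty)\ \ge\ b\sum_{s\notin F_t}\delta_s\ \ge\ b\Big(\tau(t)-\sum_{s\in F_t,\ s\ge t}\delta_s\Big).
\]
By Lemma \ref{finite}, $\liminf_t\nu[t,\infty)/\tau(t)\ge b$. Let $b$ increase to $\Delta$.
\end{proof}

Since $\delta_s\le C\,\m(s)$, the limit is positive for $\nu=\m$. Hence for any two choices $\m_1,\m_2$ of $\m$, the ratio $\m_1[t,\infty)/\m_2[t,\infty)$ converges to a positive real number. We can now turn to expected utilities.

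\begin{theorem}\label{main}
Let $P$ be effective and let $U:\N\to\R$ be computable.
\begin{enumerate}
\item[(a)] The limits
\[
c_+=\lim_{t\to\infty}\frac{P(U\ge t)}{\Omega-\Omega_t},\qquad
c_-=\lim_{t\to\infty}\frac{P(U\le-t)}{\Omega-\Omega_t}
\]
exist and are finite.
\item[(b)] For every cutoff sequence, $Z_j\to\infty$ and
\[
E[g_j(U)]=(c_+-c_-+o(1))\,Z_j,\qquad E[g_j(|U|)]=(c_++c_-+o(1))\,Z_j.
\]
For clipping, $Z_j\sim j(\Omega-\Omega_j)$.
\item[(c)] If $P$ is also universal, then $c_+>0$ iff $U$ is unbounded above, and $c_->0$ iff $U$ is unbounded below.
\end{enumerate}
\end{theorem}

\begin{proof}
We apply Lemma \ref{tail} to the distribution of the rounded utility, and then integrate the tails. Statements about $c_-$ follow from those about $c_+$ on replacing $U$ by $-U$.

(a) Let $\nu$ and $z$ witness that $P$ is effective. Choose a computable $V:\N\to\mathbb{Z}$ with $|U-V|\le1$. The function $n\mapsto\nu(V=n)$ on $\N$ is summable and lower semicomputable, and $zP(V\ge t)=\nu(V\ge t)$ for $t>V(0)$. Moreover
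\[
P(V\ge t+1)\le P(U\ge t)\le P(V\ge t-1).
\]
By Lemma \ref{tail} and \eqref{slow}, the limit $c_+$ exists, is finite, and is given by
\begin{equation}\label{constant}
c_+=\frac1z\lim_{J\to\infty}\partial\big(\nu(V\ge J)\big).
\end{equation}

(b) For each $t$ we have $Z_j\ge g_j(t)\tau(t)$, so $\liminf_jZ_j\ge t\tau(t)$. By \eqref{power}, $Z_j\to\infty$.

For $T\subseteq\R$, write $\delta(T)=\sum_{s\in T\cap\N}\delta_s$. If $T\subseteq(0,\infty)$ is an open or closed half-line and $t$ is its least integer, then
\[
\delta(T)=\tau(t),\qquad P(U\ge t)\le P(U\in T)\le P(U\ge t-1).
\]
Fix $\varepsilon>0$. By (a) and \eqref{slow}, there is $x>0$ such that
\begin{equation}\label{halfline}
|P(U\in T)-c_+\delta(T)|\le\varepsilon\,\delta(T)
\end{equation}
whenever $T\subseteq(x,\infty)$ is a half-line or is empty.

For $v\ge0$, let $T_v=\{u\in\R:g_j(u)>v\}$. Writing $g_j(U)^+$ for the positive part, we have
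\[
E[g_j(U)^+]=\int_0^\infty P(U\in T_v)\,dv,\qquad Z_j=\int_0^\infty\delta(T_v)\,dv.
\]
When $v\ge g_j(x)$, the bound \eqref{halfline} applies to $T_v$. For smaller $v$, its left side is at most $1+c_+$. Hence
\[
\big|E[g_j(U)^+]-c_+Z_j\big|\le\varepsilon Z_j+(1+c_+)\,g_j(x).
\]
Since $g_j(x)\to x$, $Z_j\to\infty$ and $\varepsilon$ is arbitrary, $E[g_j(U)^+]/Z_j\to c_+$. Likewise $E[g_j(-U)^+]/Z_j\to c_-$. As $g_j$ is odd and nondecreasing, subtracting and adding these limits gives the two formulas.

For clipping, let $i=\lceil\sqrt j\rceil$. Then
\[
j\tau(j)\le Z_j\le i+j\tau(i).
\]
We have $\tau(i^2)\le\tau(j)\le\tau(i)$, so $\tau(i)\sim\tau(j)$ by \eqref{slow}. Also $i=o(j\tau(j))$ by \eqref{power}. Thus $Z_j\sim j\tau(j)$.

(c) If $U$ is bounded above, then $c_+=0$. Otherwise a search produces a computable sequence $y_s$ with $U(y_s)>s$. The function $\mu(y)=\sum\{\delta_s:y_s=y\}$ is summable and lower semicomputable, so $P\ge c\mu$ for some $c>0$. Then $P(U\ge t)\ge c\tau(t)$ for all $t$, and $c_+\ge c$.
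\end{proof}

Formula \eqref{constant} implies that the leading term ignores the sizes of the utilities. Say that $U$ and $U'$ have \emph{the same extremes} if, along every sequence of outputs, one tends to $+\infty$ iff the other does, and similarly for $-\infty$. For example, this holds if $U$ and $U'$ always have the same sign and both tend to infinity in absolute value.

\begin{corollary}\label{extremes}
Let $P$ be dominated, and let $U$ and $U'$ be computable with the same extremes. Then $E[g_j(U)]-E[g_j(U')]=o(Z_j)$ for every cutoff sequence.
\end{corollary}

\begin{proof}
Let $W=\min(U,U')$ and $W'=\max(U,U')$. These also have the same extremes, as one sees by passing to subsequences along which the order of $U$ and $U'$ is constant. Let $V$ and $V'$ be computable integer-valued functions within $1$ of $W$ and $W'$. For each $J$ there is $J'$ with $\{V'\ge J'\}\subseteq\{V\ge J\}$, since otherwise $W'$ would tend to $+\infty$ along a sequence on which $W$ is bounded above. Both sets are decidable, so additivity and nonnegativity of $\partial$ give
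\[
\partial\big(\m(V'\ge J')\big)\le\partial\big(\m(V\ge J)\big).
\]
The same holds with $V$ and $V'$ exchanged. By \eqref{constant}, $W$ and $W'$ have the same $c_+$ under the effective distribution $Q=\m/\m(\N)$. Similarly they have the same $c_-$. Since $P\le CQ$ for some $C$, Theorem \ref{main}(b) applied to $Q$ gives
\[
\big|E[g_j(U)]-E[g_j(U')]\big|\le C\sum_yQ(y)\big(g_j(W'(y))-g_j(W(y))\big)=o(Z_j).\qedhere
\]
\end{proof}

\section{Proof of Divergence Relative to an Oracle}

We return to arbitrary priors and utilities satisfying \eqref{bounds}. De Blanc (2009) suggests escaping divergence by using an uncomputable utility function. The next theorem says how much uncomputability this takes.

A total function $d$ is \emph{diagonally noncomputable} (DNC) if $d(n)\ne\phi_n(n)$ whenever $\phi_n(n)$ is defined. We will use the fact that a set computes a DNC function iff it computes a function $F:\N\to\N$ with $K(F(n))\ge n$ for all $n$ (Kjos-Hanssen, Merkle and Stephan, 2011).

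\begin{theorem}\label{oracle}
Let $A\subseteq\N$.
\begin{enumerate}
\item[(a)] If $A$ computes no DNC function, and \eqref{bounds} holds with $\bar p$ and $\bar U$ computable from $A$, then the terms of the series \eqref{series} are unbounded.
\item[(b)] If $A$ computes a DNC function, then $A$ computes an unbounded $U:\N\to\N$ for which \eqref{series} converges under every dominated prior, including the algorithmic prior.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) We turn a bound on the terms into a DNC function. Following de Blanc, we splice a computation into the known data: take a computable $G$ with
\[
\phi_{G(n)}(x)=\begin{cases}h(x)&\text{if }x\in I,\\ \phi_n(n)&\text{if }x\notin I.\end{cases}
\]
Suppose that an integer $C$ bounds every term in absolute value. If $\bar p(G(n))>0$, let $d(n)$ be the least $y$ with $\bar p(G(n))\,|\bar U(y)|>C$, which exists because $\bar U$ is unbounded. Otherwise let $d(n)=0$. Then $d$ is total and computable from $A$.

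If $\phi_n(n)=y$, then $\phi_{G(n)}$ belongs to $S_I$ and takes the value $y$ at $k$. So $\bar p(G(n))>0$ and
\[
\bar p(G(n))\,|\bar U(y)|\le p(\phi_{G(n)})\,|U(y)|\le C.
\]
Thus $d(n)\ne y$. This makes $d$ a DNC function, contrary to the assumption on $A$.

(b) Let $F$ be computable from $A$ with $K(F(n))\ge n$. Then $F(n)\to\infty$, so $A$ computes indices $n_0<n_1<\cdots$ for which $y_i=F(n_i)$ is strictly increasing. Put $U(y_i)=i$, and $U=0$ elsewhere. This function is unbounded and computable from $A$. Since $K(y_i)\ge i$, a dominated prior has $P(y_i)=O(2^{-i})$. The series \eqref{series} has nonnegative terms and sums to $\sum_iiP(y_i)<\infty$.
\end{proof}

\section{Remarks}

De Blanc's theorem follows from the case $A=\emptyset$ of Theorem \ref{oracle}(a). That part also applies to every 1-generic set and, by Arslanov's completeness criterion, to every c.e.\ set that does not compute the halting problem. By part (b), the condition on $A$ cannot be weakened.

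Theorem \ref{main} assumes more than \eqref{bounds}, and neither of its two assumptions can be dropped. Take the algorithmic prior and $U(y)=y$, and choose $0=t_0<t_1<\cdots$ with $\tau(t_{i+1})/\tau(t_i)\to0$. Let $Y$ be the union of the blocks $[t_i,t_{i+1})$ with $i$ even. Doubling $p(f)$ whenever $f(k)\in Y$ and renormalizing gives a universal, dominated prior satisfying \eqref{bounds}. For this prior, $P(U\ge t_i)/\tau(t_i)$ has different limits along even and odd $i$. The same happens if we keep the prior and reverse the sign of $U$ on $Y$.

The constants depend on the choice of $\m$, as other preferences of universal agents do (Leike and Hutter, 2015). Suppose that $U$ is unbounded above, and take $y_s$ as in the proof of Theorem \ref{main}(c). For an integer $L>0$, add weight $L\delta_s$ to a computably chosen program that agrees with $h$ on $I$, outputs $y_s$ at $k$, and outputs $0$ elsewhere. This raises the unnormalized value $z(c_+-c_-)$ by at least $L$ at $k$, and leaves it unchanged at every other untested input.

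Once $\m$ is fixed, however, the algorithmic prior and a computable $U$ assign each untested input the finite value $c_+-c_-$. If one input has a greater value than another, then its advantage in cut-off expected utility tends to infinity along every cutoff sequence. Ties are not resolved by our results. By Corollary \ref{extremes}, the values are the same for all computable utility functions with the same extremes. So \emph{the divergent expected utilities have a well-defined leading coefficient, which depends on the utility function only through its extremes.}

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

M. Andreev (2016). Busy beavers and Kolmogorov complexity. \emph{Computability in Europe 2016}; arXiv:1703.05170.

G. Barmpalias and A. Lewis-Pye (2017). Differences of halting probabilities. \emph{J. Comput. System Sci.} 89, 349--360.

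L. Bienvenu and A. Shen (2012). Random semicomputable reals revisited. \emph{Computation, Physics and Beyond}, LNCS 7160.

P. de Blanc (2007). Convergence of expected utilities with algorithmic probability distributions. arXiv:0712.4318.

P. de Blanc (2009). Convergence of expected utility for universal AI. arXiv:0907.5598.

R. Downey and D. Hirschfeldt (2010). \emph{Algorithmic Randomness and Complexity}. Springer.

B. Kjos-Hanssen, W. Merkle and F. Stephan (2011). Kolmogorov complexity and the recursion theorem. \emph{Trans. Amer. Math. Soc.} 363, 5465--5480.

A. Ku\v{c}era and T. Slaman (2001). Randomness and recursive enumerability. \emph{SIAM J. Comput.} 31, 199--211.

J. Leike and M. Hutter (2015). Bad universal priors and notions of optimality. \emph{COLT 2015}; arXiv:1510.04931.

W. Merkle and I. Titov (2020). Speedable left-c.e.\ numbers. \emph{Computer Science in Russia 2020}.

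J. S. Miller (2017). On work of Barmpalias and Lewis-Pye: a derivation on the d.c.e.\ reals. \emph{Computability and Complexity}, LNCS 10010.

K. Miyabe, A. Nies and J. Zhang (2016). Using almost-everywhere theorems from analysis to study randomness. \emph{Bull. Symbolic Logic} 22; arXiv:1411.0732.

I. Titov (2024). Extending the limit theorem of Barmpalias and Lewis-Pye to all reals. arXiv:2407.14445.

V. Vovk (2026). The universal measure of nonstochastic objects. arXiv:2608.27098.

\endgroup
\end{document}
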